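\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\pto}{\xrightarrow{p}}

\begin{document}

\title{An Elementary Proof of the Limit Theorems\\ for a Stochastic Model of Electric Scooter Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pender, Tao and Wikum describe the battery levels of $N$ electric scooters, served by $N^*$ \textbf{swappers}, by a mean field limit and a functional central limit theorem. We give a short proof of both results, for both of their models. The fluctuations solve an exactly linear equation, and each theorem follows from one application of Gronwall's inequality. The only probabilistic limit theorem that we quote is the normal approximation of a single Poisson variable. The mean field limit assumes convergent initial states and $N^*/N\to\gamma$. The central limit theorem assumes convergent initial fluctuations and $\sqrt N(N^*/N-\gamma)\to0$. The original statement only bounds this last quantity from above, and we show that this is not enough. If the quantity is bounded, the theorem holds after a deterministic shift. For the first model with $\gamma>0$, the same linear equation also gives the central limit theorem in steady state.
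\end{abstract}

\section{Introduction}

How much probability does it take to count flat batteries? An e-scooter operator needs to know how many vehicles are too drained to rent, and how far that number may stray from its average. \citet{PTW} answer these questions for a fleet in which riders drain the batteries and employees, called swappers, replace them. Their main results are a mean field limit and a functional central limit theorem for the fraction of the fleet at each battery level \citep[Theorems 4.1 and 5.1]{PTW}. Their proof uses seven auxiliary results, a tightness argument, the martingale functional central limit theorem and a general diffusion approximation theorem.

A shorter route is classical, because the model is a density dependent Markov chain in the sense of \citet{Kurtz70,Kurtz71}. The simplest proof for such chains that we know is the one in \citet[Chapter 11, Section 2]{EK}. It drives the chain with Poisson clocks and first proves a law of large numbers. It then combines Donsker's theorem, a random change of time, an estimate of the error made in linearizing the drift, and the continuous mapping theorem. In a variant, \citet{Kurtz78} compares sample paths directly, at the price of the deep coupling theorem of \citet{KMT}.

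In this paper we keep Kurtz's Poisson clocks and his comparison of sample paths, and we remove the heavy inputs by two observations. First, the swappers' choice rule satisfies a one-line identity that makes the equation for the fluctuations linear for every $N$. There is then no linearization error to estimate. Second, Poisson paths are monotone, so on the diffusion scale a clock is determined by its values on any grid of mesh $h\ll N^{-1/2}$. If also $h\gg N^{-1}$, each cell of the grid holds a nearly normal count. The one-dimensional central limit theorem is therefore enough.

\subsection{Main Contributions of Paper}

\begin{itemize}
\item We derive the mean field limit and the functional central limit theorem from one linear equation, Equation \eqref{key}. We quote no functional limit theorem, and we use no tightness criterion, stochastic calculus or Taylor remainder. The saving over \citep{EK} lies mainly in these prerequisites. For a reader who takes Donsker's theorem for granted, it lies in the treatment of the drift.
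\item We correct the hypothesis of the central limit theorem. With $\beta_N=\sqrt N(N^*/N-\gamma)$, the statement in \citep{PTW} assumes $\limsup\beta_N<\infty$ and convergent initial fluctuations. Under these assumptions its conclusion holds if and only if $\beta_N\to0$, apart from the trivial case in which the limiting fleet is always fully charged. Our theorem covers every bounded sequence $\beta_N$, with a deterministic shift. We also prove both theorems for the second model of \citep{PTW}, where one bracket needs a correction.
\item For the first model with $\gamma>0$ and $\beta_N\to0$, we prove the steady state normal approximation that the staffing algorithm of \citep{PTW} uses. The main proofs do not depend on this.
\end{itemize}

\subsection{Organization of Paper}

Section \ref{Models} recalls the two models and discusses earlier work. Section \ref{MeanField} derives the linear equation and the mean field limit, and Section \ref{CLT} proves the central limit theorem. Section \ref{Staffing} treats the steady state, and Section \ref{Conclusion} concludes. The remaining proofs are in the Appendix (Section \ref{Appendix}).

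\subsection{Preliminaries of Weak Convergence}

We write $|\cdot|$ for the $\ell^1$ norm of a vector and for the induced matrix norm, which is the largest absolute column sum. We put $\|x\|_T=\sup_{0\le t\le T}|x(t)|$. Paths are right continuous with left limits. For processes, $\Rightarrow$ denotes convergence in distribution in the Skorokhod $J_1$ topology on $[0,\infty)$. All that we need about this topology is that it is weaker than locally uniform convergence, that evaluation at $t$ and $\|\cdot\|_T$ are continuous at continuous paths, and that
\begin{equation}\label{together}
\zeta^N\Rightarrow\zeta\ \text{ and }\ \|\xi^N-\zeta^N\|_T\pto0\ \text{ for all }T\quad\text{imply}\quad\xi^N\Rightarrow\zeta ,
\end{equation}
see \citet[Theorem 3.1]{Billingsley}.

We use Gronwall's inequality in the following form. If $A(t)$ is a measurable matrix function with $|A(t)|\le L$ and $w$ is a path, then the equation $x(t)=w(t)+\int_0^tA(s)x(s)\,ds$ has a unique locally bounded solution. This solution is linear in $w$, and
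\begin{equation}\label{gronwall}
\|x\|_T\le e^{LT}\|w\|_T .
\end{equation}

\section{Stochastic Models}\label{Models}

Limit theorems for models of this kind are now most often proved with martingales. See \citet{PangTW} for a survey, and \citet{FQP} and \citet{Pollett} for recent examples. The work closest to ours is the strong approximation of \citet{Kurtz78}, which \citet{Prodhomme} extends to long time intervals near a stable equilibrium. Those papers obtain rates of convergence, and we do not.

The devices that we combine have their own history. The representation \eqref{clocks} is due to Kurtz. Coupling block sums to normal variables through their quantiles is a classical route to invariance principles, see \citet{CR}, \citet{Major} and, for a related elementary argument, \citet{SS}. Lemma \ref{coupling} is a coupled form of Donsker's theorem for the Poisson process, a case in which monotonicity makes this route very short. A time step in which the state barely moves while many events occur also underlies the derivation of the Langevin equation by \citet{Gillespie}. Finally, Lemma \ref{linear} is an instance of Hadamard's lemma, in a closed form that is special to the swappers' choice rule.

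The two models below are those of \citep{PTW}, and Table \ref{notation} collects their parameters.

\begin{table}[ht]
\caption{Summary of Notation}\label{notation}
\centering
\begin{tabular}{cl}
\hline\hline
$N$, $N^*$ & Numbers of e-scooters and swappers, with $\gamma_N=N^*/N$\\
$K$ & Number of battery levels, labeled $0,\dots,K-1$\\
$K_U$ & Lowest level at which an e-scooter can be ridden\\
$\lambda,\mu,\mu_U$ & Positive rates of swaps, rentals and trip completions\\
$p_{kj}$ & Probability that a ride takes level $k\ge K_U$ to level $j$ (zero if $j>k$)\\
$g_k$ & Positive weight that a swapper gives to level $k$\\
$\one_k$ & Unit vector of level $k$\\
\hline
\end{tabular}
\end{table}

\subsection{Model 1: Instantaneous Battery Usage}

Let $Y^N_k(t)$ be the fraction of e-scooters at level $k$. The Markov jump process $Y^N$ lives in the simplex $\cS=\{y\in[0,1]^K:\sum_ky_k=1\}$. In state $y$, an event of type $e$ occurs at rate $Nr_e(y,\gamma_N)$ and moves the state by $v_e/N$. There are finitely many types.

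\paragraph{Swapping Batteries:} For each level $k$ there is a type with
\[
v_e=\one_{K-1}-\one_k,\qquad r_e(y,\gamma)=\lambda\gamma\,\pi_k(y),\qquad\text{where }\ \pi_k(y)=\frac{g_ky_k}{g\cdot y}.
\]

\paragraph{Riding a Scooter:} For each $k\ge K_U$ and $j\le k$ there is a type with
\[
v_e=\one_j-\one_k,\qquad r_e(y,\gamma)=\mu p_{kj}y_k .
\]

With $R_{jk}=\mu(p_{kj}-\delta_{jk})\one\{k\ge K_U\}$ and $b(y)=\lambda(\one_{K-1}-\pi(y))$, the drift is
\begin{equation}\label{drift}
f(y,\gamma)=\sum_ev_er_e(y,\gamma)=Ry+\gamma\,b(y).
\end{equation}
The sequence $\gamma_N$ is bounded in all of our results. We fix a number $\bar\gamma$ that bounds both this sequence and the parameter $\gamma\ge0$, and we put $L=2\mu+2\lambda\bar\gamma g_{\max}/g_{\min}$. Every rate $r_e$ is at most $L$ on $\cS\times[0,\bar\gamma]$.

\subsection{Model 2: Exponentially Distributed Battery Usage Time}

Here the state is $(X^N,Y^N)\in[0,1]\times\cS$, where $X^N$ is the fraction of e-scooters in use. In state $(x,y)$ the types of events are as follows.
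\[
\begin{array}{lll}
\text{Swap at level }k: & v_e=(0,\one_{K-1}-\one_k), & r_e=\lambda\gamma(1-x)\pi_k(y),\\[3pt]
\text{Start of a ride}: & v_e=(1,0), & r_e=\mu(1-x)\sum_{k\ge K_U}y_k,\\[3pt]
\text{End of a ride }(k\ge K_U,\ j\le k): & v_e=(-1,\one_j-\one_k), & r_e=\mu_Ux\,p_{kj}y_k .
\end{array}
\]
The drift is again $f=\sum_ev_er_e$. We work with Model 1 except in Theorem \ref{model2}.

\section{Mean Field Limit of Empirical Processes}\label{MeanField}

In this section we prove Theorem 4.1 of \citep{PTW}. The proof also sets up the equation that gives the central limit theorem.

\begin{theorem}[Functional Law of Large Numbers]\label{lln}
Suppose that $\gamma_N\to\gamma$ and $Y^N(0)\pto y(0)$, where $y(0)\in\cS$ is deterministic. Then $\dot y=f(y,\gamma)$ has a unique solution starting at $y(0)$, this solution stays in $\cS$, and $\|Y^N-y\|_T\pto0$ for every $T$.
\end{theorem}

The two observations from the introduction take the following form.

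\begin{lemma}[Exact Linearization]\label{linear}
For $z,y\in\cS$ and $0\le\gamma\le\bar\gamma$,
\begin{equation}\label{secant}
f(z,\gamma)-f(y,\gamma)=A(z,y,\gamma)(z-y),\qquad
A_{jk}(z,y,\gamma)=R_{jk}+\frac{\lambda\gamma g_k}{g\cdot z}\bigl(\pi_j(y)-\delta_{jk}\bigr).
\end{equation}
The matrix $A$ is continuous, $|A|\le L$, and $A(y,y,\gamma)$ is the Jacobian $f'(y,\gamma)$ with respect to $y$.
\end{lemma}

\begin{proof}
Since $g_jy_j=\pi_j(y)\,g\cdot y$, we have
\[
(g\cdot z)\bigl(\pi_j(z)-\pi_j(y)\bigr)=g_j(z_j-y_j)-\pi_j(y)\,g\cdot(z-y),
\]
and this gives \eqref{secant}. The identity holds on a neighborhood of $\cS$, so letting $z\to y$ identifies the Jacobian. The bound follows by summing each column and using $g\cdot z\ge g_{\min}$.
\end{proof}

\begin{lemma}[Poisson Clocks from a Brownian Motion]\label{coupling}
From a standard Brownian motion $W$ and independent uniform variables, one can construct Poisson processes $\Pi^N$ of rate $N$ such that $W^N(t)=(\Pi^N(t)-Nt)/\sqrt N$ satisfies $\|W^N-W\|_T\pto0$ for every $T$.
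\end{lemma}

We prove Lemma \ref{coupling} in the Appendix.

\begin{proof}[Proof of Theorem \ref{lln}]
\emph{1) The differential equation.} The coordinates of $f$ sum to zero and $f_j(y,\gamma)\ge-Ly_j$. Hence $\phi(y)=y+f(y,\gamma)/L$ maps $\cS$ into itself, and it is Lipschitz by Lemma \ref{linear}. The differential equation is equivalent to
\[
y(t)=e^{-Lt}y(0)+\int_0^tLe^{-L(t-s)}\phi(y(s))\,ds .
\]
The right side is an average of points of $\cS$, so Picard iteration gives a solution in $\cS$ for all time. It is unique because $f$ is smooth near $\cS$.

\medskip\noindent
\emph{2) The clocks.} For each type $e$, take an independent copy $(W_e,\Pi^N_e,W^N_e)$ of the processes in Lemma \ref{coupling}, all independent of the initial states. We realize $Y^N$ as the solution of
\begin{equation}\label{clocks}
Y^N(t)=Y^N(0)+\frac1N\sum_ev_e\,\Pi^N_e(\tau^N_e(t)),\qquad
\tau^N_e(t)=\int_0^tr_e(Y^N(s),\gamma_N)\,ds .
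\end{equation}
These equations determine the path one jump at a time. Given the past at a jump, the distances from the $\tau^N_e$ to the next points of the $\Pi^N_e$ are independent exponential variables of rate $N$. So in state $y$ type $e$ occurs at rate $Nr_e(y,\gamma_N)$, and the solution has the law of Model 1 (see also \citep[Chapter 6, Theorem 4.1]{EK}).

\medskip\noindent
\emph{3) The linear equation.} Define
\begin{gather*}
D^N=\sqrt N(Y^N-y),\qquad \beta_N=\sqrt N(\gamma_N-\gamma),\\
A^N(t)=A(Y^N(t),y(t),\gamma_N),\qquad M^N(t)=\sum_ev_eW^N_e(\tau^N_e(t)).
\end{gather*}
Equation \eqref{clocks} says that $Y^N(t)=Y^N(0)+\int_0^tf(Y^N(s),\gamma_N)\,ds+M^N(t)/\sqrt N$. By \eqref{drift} and \eqref{secant}, we have $f(Y^N,\gamma_N)-f(y,\gamma)=A^N(Y^N-y)+(\gamma_N-\gamma)b(y)$. Therefore
\begin{equation}\label{key}
D^N(t)=D^N(0)+\beta_N\int_0^tb(y(s))\,ds+M^N(t)+\int_0^tA^N(s)D^N(s)\,ds .
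\end{equation}
Since $\tau^N_e(T)\le LT$, we also have
\begin{equation}\label{noise}
\|M^N\|_T\le\sum_e|v_e|\,\|W^N_e\|_{LT},
\end{equation}
which is bounded in probability by Lemma \ref{coupling}. Apply \eqref{gronwall} to \eqref{key}, use $|b|\le2\lambda$, and divide by $\sqrt N$ to get
\[
\|Y^N-y\|_T\le e^{LT}\left(|Y^N(0)-y(0)|+2\lambda T|\gamma_N-\gamma|+\frac{\|M^N\|_T}{\sqrt N}\right)\pto0 .\qedhere
\]
\end{proof}

\section{Central Limit Theorem of Empirical Processes}\label{CLT}

In this section we pass to the limit in \eqref{key}. Define
\begin{equation}\label{AB}
\cA(t)=f'(y(t),\gamma),\qquad \cB(t)=\sum_ev_ev_e^\top r_e(y(t),\gamma).
\end{equation}
Let $u$ solve $\dot u=\cA u+b(y)$ with $u(0)=0$. This deterministic function measures the response of the fleet to extra swappers.

\begin{theorem}[Functional Central Limit Theorem]\label{clt}
Suppose that $\beta_N$ is bounded and $D^N(0)\Rightarrow D(0)$. Let $M$ be a continuous centered Gaussian martingale, started at zero and independent of $D(0)$, with brackets $\langle M_k,M_j\rangle(t)=\int_0^t\cB_{kj}(s)\,ds$. Let $D$ be the unique solution of the Ornstein--Uhlenbeck equation
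\begin{equation}\label{OU}
D(t)=D(0)+\int_0^t\cA(s)D(s)\,ds+M(t).
\end{equation}
Then $D^N-\beta_Nu\Rightarrow D$. In particular, $D^N\Rightarrow D$ if $\beta_N\to0$. If $\E|D(0)|^2<\infty$, then the covariance matrix $\Sigma(t)$ of $D(t)$ satisfies
\begin{equation}\label{cov}
\dot\Sigma(t)=\cA(t)\Sigma(t)+\Sigma(t)\cA(t)^\top+\cB(t).
\end{equation}
\end{theorem}

\begin{proof}
We keep the construction \eqref{clocks} and put
\[
\tau_e(t)=\int_0^tr_e(y(s),\gamma)\,ds,\qquad M(t)=\sum_ev_eW_e(\tau_e(t)).
\]
The $\tau_e$ are deterministic, so $M$ has independent Gaussian increments and the required brackets.

\medskip\noindent
\emph{1) The coefficients converge.} The hypotheses imply those of Theorem \ref{lln}. As $A$ and the $r_e$ are uniformly continuous, that theorem gives $\|A^N-\cA\|_T\pto0$ and $\|\tau^N_e-\tau_e\|_T\pto0$. By Lemma \ref{coupling} and the uniform continuity of $W_e$ on $[0,LT]$,
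\[
\|M^N-M\|_T\le\sum_e|v_e|\Bigl(\|W^N_e-W_e\|_{LT}+\|W_e\circ\tau^N_e-W_e\circ\tau_e\|_T\Bigr)\pto0 .
\]

\medskip\noindent
\emph{2) The solutions converge.} Let $U^N$ solve \eqref{key} with $\cA$ and $M$ in place of $A^N$ and $M^N$. By linearity,
\[
U^N(t)=\Psi(t)D^N(0)+\beta_Nu(t)+G(t),
\]
where $\dot\Psi=\cA\Psi$, $\Psi(0)=I$, and $G$ solves \eqref{OU} from zero. The process $G$ does not depend on $N$ and is independent of $D^N(0)$. Hence $\|U^N\|_T$ is bounded in probability, and $U^N-\beta_Nu\Rightarrow\Psi D(0)+G=D$. Subtracting the equations for $D^N$ and $U^N$ gives
\[
(D^N-U^N)(t)=(M^N-M)(t)+\int_0^t(A^N-\cA)U^N\,ds+\int_0^tA^N(D^N-U^N)\,ds .
\]
By \eqref{gronwall} and Step 1,
\[
\|D^N-U^N\|_T\le e^{LT}\Bigl(\|M^N-M\|_T+T\,\|A^N-\cA\|_T\,\|U^N\|_T\Bigr)\pto0 .
\]
Now \eqref{together} gives $D^N-\beta_Nu\Rightarrow D$.

\medskip\noindent
\emph{3) The covariance.} If $\E|D(0)|^2<\infty$, then $\E\|D\|_T^2<\infty$ by \eqref{gronwall}, so $D$ is continuous in $L^2$. Thus, in $L^2$ as $\delta\downarrow0$,
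\[
D(t+\delta)=(I+\delta\cA(t))D(t)+\bigl(M(t+\delta)-M(t)\bigr)+o(\delta).
\]
The increment of $M$ is independent of $D(t)$ and has covariance $\delta\cB(t)+o(\delta)$. So the right derivative of $\Sigma$ is the right side of \eqref{cov}. Both that expression and $\Sigma$ are continuous, which proves \eqref{cov}.
\end{proof}

\paragraph{Remark:} The entries of $\cA$ are given by \eqref{secant} with $z=y$. To read off $\cB$, let
\[
q_{kj}=\mu p_{kj}y_k\one\{k\ge K_U\}+\lambda\gamma\pi_k(y)\one\{j=K-1\}
\]
be the flow from level $k$ to level $j$. Then $\cB_{kk}=\sum_{j\ne k}(q_{kj}+q_{jk})$, and $\cB_{kj}=-(q_{kj}+q_{jk})$ for $j\ne k$. These are the Jacobian and the brackets in Theorem 5.1 of \citep{PTW}. The scalar covariance equations there are the entries of \eqref{cov}, up to misprints. In particular, the equation for $\Sigma_{K-1,K-1}$ should contain the further term $2\mu p_{K-1,K-1}\Sigma_{K-1,K-1}$.

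\medskip
Theorem 5.1 of \citep{PTW} asserts that $D^N\Rightarrow D$ whenever $\limsup\beta_N<\infty$, although its proof uses $\beta_N\to0$ (in Proposition 9.5 there). The next result, proved in the Appendix, shows that the stronger condition cannot be avoided.

\begin{proposition}[The Staffing Condition Is Necessary]\label{necessary}
Suppose that $\limsup\beta_N<\infty$, that $D^N(0)\Rightarrow D(0)$, and that $y(t)\ne\one_{K-1}$ for some $t$. Then $D^N\Rightarrow D$ if and only if $\beta_N\to0$.
\end{proposition}

For example, $N^*=\lceil\gamma N\rceil$ gives the limit $D$, while $N^*=\lceil\gamma N+\sqrt N\rceil$ gives $D+u$. We now turn to the second model, that is, to Theorems 4.2 and 5.2 of \citep{PTW}.

\begin{theorem}[Limit Theorems for Model 2]\label{model2}
Theorems \ref{lln} and \ref{clt} hold for Model 2 under the same hypotheses, with $(X^N,Y^N)$, $(x,y)$ and $[0,1]\times\cS$ in place of $Y^N$, $y$ and $\cS$. Here $\cA$ and $\cB$ are defined by \eqref{AB} from the events of Model 2, and $b(x,y)=\bigl(0,\lambda(1-x)(\one_{K-1}-\pi(y))\bigr)$.
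\end{theorem}

\begin{proof}
The state space is compact and convex, the rates are smooth near it, and $f$ is affine in $\gamma$ with slope $b$. For two states $\xi$ and $\xi'$, the matrix
\[
A(\xi',\xi,\gamma)=\int_0^1f'\bigl(\xi+\theta(\xi'-\xi),\gamma\bigr)\,d\theta
\]
is continuous, equals the Jacobian when $\xi'=\xi$, and satisfies $f(\xi',\gamma)-f(\xi,\gamma)=A(\xi',\xi,\gamma)(\xi'-\xi)$. Enlarge $L$ so that it bounds $|A|$, all the rates, $\mu$, and $\mu_U+\lambda\bar\gamma g_{\max}/g_{\min}$. The $x$ coordinate of $f$ then lies between $-Lx$ and $L(1-x)$. The $y_j$ coordinate is at least $-Ly_j$, and the $y$ coordinates sum to zero. So $\xi\mapsto\xi+f(\xi,\gamma)/L$ preserves the state space. The two proofs above use no other property of the model.
\end{proof}

For Model 2, formula \eqref{AB} gives the mixed entries
\[
\cB_{x,y_j}=-\mu_Ux\Bigl(\sum_{k\ge\max(j,K_U)}p_{kj}y_k-y_j\one\{j\ge K_U\}\Bigr).
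\]
The last term is missing from Theorem 5.2 of \citep{PTW}. It has to be there, since $\sum_jY^N_j=1$ forces these entries to sum to zero over $j$. The other brackets agree with those stated there.

\section{Insights to Staffing Swappers}\label{Staffing}

Algorithm 6.1 of \citep{PTW} chooses the number of swappers from a normal approximation in equilibrium, which a theorem on finite time intervals does not justify by itself. The closed form \eqref{secant} supplies what is missing. It shows that $A$ is the transposed rate matrix of a Markov chain on the battery levels. In this chain, a discrepancy at level $k$ is carried along by rides, and it is redrawn from the law $\pi(y)$ at rate $\lambda\gamma g_k/(g\cdot z)$. Positive and negative discrepancies are redrawn from the same law, so they cancel.

\begin{theorem}[Steady State Central Limit Theorem]\label{steady}
Consider Model 1 with $\gamma>0$, and put $\kappa=\lambda\gamma g_{\min}/g_{\max}$. Then $f(\cdot,\gamma)$ has exactly one zero $\bar y$ in $\cS$, and every solution of $\dot y=f(y,\gamma)$ in $\cS$ satisfies $|y(t)-\bar y|\le e^{-\kappa t}|y(0)-\bar y|$. If $\beta_N\to0$ and $\bar Y^N$ has a stationary law of $Y^N$, then
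\[
\sqrt N(\bar Y^N-\bar y)\Rightarrow\mathcal N(0,\bar\Sigma),\qquad
\bar\Sigma=\int_0^\infty e^{s\cA}\,\cB\,e^{s\cA^\top}ds,
\]
where $\cA$ and $\cB$ are evaluated at $\bar y$.
\end{theorem}

The proof is in the Appendix. Let $\Phi$ be the standard normal distribution function. Under the same hypotheses, if $\bar\Sigma_{00}>0$ and $0<\epsilon<1$, it follows that
\[
\mathbb P\Bigl(\bar Y^N_0>\bar y_0+\Phi^{-1}(1-\epsilon)\sqrt{\bar\Sigma_{00}/N}\Bigr)\to\epsilon .
\]
This is the quantile that the staffing algorithm evaluates for each fixed $\gamma$.

\section{Conclusion}\label{Conclusion}

Both limit theorems for the e-scooter system come from Equation \eqref{key}. Bounding its noise gives the mean field limit, and replacing its coefficients by their limits gives the central limit theorem, with a shift unless $\beta_N\to0$. The argument relies on the weights $g_k$ being positive. It would be useful to treat swappers who never visit well charged e-scooters, since the drift then becomes singular on part of the simplex. It would also be useful to extend Theorem \ref{steady} to Model 2, where the linearized drift is no longer a transposed rate matrix.

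\section{Appendix}\label{Appendix}

\subsection*{Proof of the Coupling Lemma}

\begin{proof}[Proof of Lemma \ref{coupling}]
Let $h=N^{-2/3}$ and $m=Nh$, so that $m\to\infty$ and $\sqrt Nh\to0$. Let $Q_m$ be the quantile function of the Poisson law with mean $m$, and set
\[
Z_i=\frac{W(ih)-W((i-1)h)}{\sqrt h},\qquad P_i=Q_m(\Phi(Z_i)),\qquad \eta_i=\frac{P_i-m}{\sqrt m}-Z_i .
\]
The $P_i$ are independent Poisson variables with mean $m$. Placing $P_i$ independent uniform points in $((i-1)h,ih]$ for each $i\ge1$ therefore defines a Poisson process $\Pi^N$ of rate $N$.

The $\eta_i$ are independent, identically distributed and centered, and we claim that $\E\eta_1^2\to0$. Fix a standard normal variable $Z$ and let $V_m=(Q_m(\Phi(Z))-m)/\sqrt m$. The standardized Poisson law converges to the standard normal law, so its quantiles converge, and $V_m\to Z$ almost surely. Since $\E V_m^2=\E Z^2=1$, we have $\E\eta_1^2=\E(V_m-Z)^2=4-\E(V_m+Z)^2$. This tends to zero by Fatou's lemma.

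On the grid, $W^N(kh)-W(kh)=\sqrt h\,(\eta_1+\dots+\eta_k)$. With $n=\lceil T/h\rceil$, Kolmogorov's maximal inequality gives, for every $\epsilon>0$,
\[
\mathbb P\Bigl(\max_{k\le n}|W^N(kh)-W(kh)|>\epsilon\Bigr)\le\frac{(T+1)\,\E\eta_1^2}{\epsilon^2}\to0 .
\]
Since $\Pi^N$ is nondecreasing, for $kh\le t\le(k+1)h$ we have
\[
W^N(kh)-\sqrt Nh\le W^N(t)\le W^N((k+1)h)+\sqrt Nh .
\]
Consequently
\[
\|W^N-W\|_T\le\max_{k\le n}|W^N(kh)-W(kh)|+\sqrt Nh+\sup_{\substack{s,t\le T+1\\|s-t|\le h}}|W(s)-W(t)| .
\]
The last term tends to zero because $W$ is continuous, and this completes the proof.
\end{proof}

\subsection*{Proof of Staffing Results}

\begin{proof}[Proof of Proposition \ref{necessary}]
Sufficiency is part of Theorem \ref{clt}, so suppose that $D^N\Rightarrow D$. The hypothesis on $\beta_N$ makes $\gamma_N$ bounded, which is all that \eqref{key} and \eqref{noise} require. Every term of \eqref{key} other than $\beta_N\int_0^tb(y(s))\,ds$ is then bounded in probability. The continuous function $b(y(\cdot))$ is not identically zero. Hence $\beta_N$ is bounded, and $u(t)\ne0$ for some $t$. If $\beta_N\to\beta$ along a subsequence, then Theorem \ref{clt} shows that $D(t)-\beta u(t)$ and $D(t)$ have the same law. No probability law on $\mathbb R^K$ is invariant under a nonzero translation, so $\beta=0$.
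\end{proof}

\begin{proof}[Proof of Theorem \ref{steady}]
\emph{1) Contraction.} We use Doeblin's splitting. Let $H$ be the space of vectors whose coordinates sum to zero. The matrix
\[
\tilde A_{jk}=R_{jk}+\Bigl(\frac{\lambda\gamma g_k}{g\cdot z}-\kappa\Bigr)\bigl(\pi_j(y)-\delta_{jk}\bigr)
\]
has nonnegative off-diagonal entries and zero column sums, and $A(z,y,\gamma)=\tilde A-\kappa I$ on $H$. Along any paths $z(t),y(t)$ in $\cS$, the equation $\dot d=\tilde Ad$ is a Kolmogorov forward equation. Its solution matrices are column stochastic, so they preserve $H$ and do not increase $|\cdot|$. The solution matrices $\Gamma(t,s)$ of $\dot d=A(z(t),y(t),\gamma)d$ therefore satisfy
\begin{equation}\label{contract}
|\Gamma(t,s)d|\le e^{-\kappa(t-s)}|d|,\qquad d\in H,\quad s\le t .
\end{equation}
By Brouwer's theorem the map $\phi$ from the proof of Theorem \ref{lln} has a fixed point $\bar y$, which is a zero of $f$. Applying \eqref{secant} and \eqref{contract} to $y(t)-\bar y$ gives the exponential bound, and hence the uniqueness of $\bar y$.

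\medskip\noindent
\emph{2) A stationary bound.} Take $Y^N(0)=\bar Y^N$ and $y\equiv\bar y$, and fix $T>0$. Put $w^N(t)=\beta_Nt\,b(\bar y)+M^N(t)$. By \eqref{key}, the $H$-valued function $d=D^N-w^N$ solves $\dot d=A^Nd+A^Nw^N$ with $d(0)=D^N(0)$. Variation of constants and \eqref{contract}, used with $\gamma_N$ and the corresponding $\kappa_N\to\kappa$, give
\[
|D^N(T)|\le e^{-\kappa_NT}|D^N(0)|+(1+LT)\|w^N\|_T .
\]
Doob's inequality gives $\E\|W^N_e\|_{LT}^2\le4LT$, so $\E\|w^N\|_T$ is bounded by \eqref{noise}. Stationarity gives $\E|D^N(T)|=\E|D^N(0)|<\infty$. It follows that $\limsup_N\E|D^N(0)|<\infty$.

\medskip\noindent
\emph{3) The limit.} By Step 2, every subsequence has a further subsequence along which $D^N(0)$ converges in law to some $D(0)\in H$. By Theorem \ref{clt} and stationarity, $D(0)$ has the same law as $D(t)=e^{t\cA}D(0)+G(t)$ for every $t$. By \eqref{cov}, the centered Gaussian vector $G(t)$ has covariance $\int_0^te^{s\cA}\cB e^{s\cA^\top}ds$. Now let $t\to\infty$. Since $D(0)$ and all the $v_e$ lie in $H$, \eqref{contract} shows that $e^{t\cA}D(0)\to0$ and that this covariance converges to $\bar\Sigma$. Every subsequential limit is thus $\mathcal N(0,\bar\Sigma)$.
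\end{proof}

\end{document}
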